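# Tight Convergence Rates for Fairness-Regularized Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online decisions often have to change slowly while treating the affected parties fairly over a whole episode. Li, Han, Wierman and Ren modeled the two requirements jointly. For $m$-strongly convex hitting costs and switching weight $\beta$, their algorithm FairOBD attains the ratio $C=\frac12(1+\sqrt{1+4\beta/m})$ against an $(R,\delta)$-constrained offline optimum, up to an additive gap $O(RT^{-1/3}+\delta/T)$ in average cost. We determine the optimal gap. First, we prove that for $\beta>0$, $R\ge2$, $\delta\le T$ and $\varepsilon\in[0,1]$, every online algorithm has a worst-case gap of
$$\Omega\Big(\frac{R+\delta+\min\{1/\varepsilon,\;T^{1/3}\}}{T}\Big)$$
at ratio $C+\varepsilon$. Then, we give an algorithm, ShadowOBD, that matches this bound up to a constant factor. For fixed $R$ and $\delta$, the rate improves from $T^{-1/3}$ to $T^{-2/3}$ at the optimal ratio, and to $T^{-1}$ at every larger ratio. Finally, we show that the $T^{-2/3}$ rate does not require knowing $R$.

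## 1 Introduction

An operator who routes workloads among data centers pays for energy in each hour and for reconfiguration between hours. The operator is also responsible for how the resulting pollution is shared among regions, which can be judged only when the planning period ends. The first two costs form the standard model of smoothed online optimization [2, 3]. The third is a long-term regularizer [7, 8, 9].

Li, Han, Wierman and Ren [1] combined the three costs and showed that no online algorithm can compete with the unrestricted offline optimum. They therefore introduced a benchmark whose loads, summed over frames of $R$ rounds, deviate from an even schedule by at most $\delta$ in total. Their main theorem states that
$$\mathrm{cost}(\text{FairOBD})\le C\cdot\mathrm{cost}(\mathrm{OPT})+O(RT^{-1/3})+L\delta/T,$$
where $L$ is the Lipschitz constant of the fairness cost. Tuning the learning rate in their bound to $R$ changes the middle term to $O((R/T)^{1/3})$.

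The ratio $C$ is optimal even without fairness [3], so the price of fairness lies in the additive gap. No matching lower bound on this gap was known.

**Contributions.** We characterize the gap jointly in $T$, $R$, $\delta$ and the excess ratio $\varepsilon$. In the table, $R\ge2$, and every entry carries a further term of order $\delta/T$, which is also necessary.

| Setting | Gap from [1], tuned to $R$ | Optimal gap (this paper) |
|---|---|---|
| $\beta>0$, ratio $C$ | $O((R/T)^{1/3})$ | $\Theta(T^{-2/3}+R/T)$ |
| $\beta>0$, ratio $C+\varepsilon$ | $O((R/T)^{1/3})$ | $\Theta(\min\{\frac1{\varepsilon T},T^{-2/3}\}+R/T)$ |
| $\beta=0$, ratio $1$ | $O((R/T)^{1/3})$ | $\Theta(R/T)$ |

When $R$ is unknown, we obtain $O(R^2T^{-2/3})$ at ratio $C$. This is the square of the error term in [1].

The obstacle to fast rates is that the usual proof of the ratio $C$ spends all of the strong convexity on the switching cost. Nothing seems to be left to pay for errors in the dual variable. We show that a quadratic surplus does remain. It measures the distance from the benchmark to a *shadow sequence*, an exponentially weighted average of the algorithm's own present and future actions. The shadow can be estimated online, and ShadowOBD uses the estimate to correct its prices.

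## 2 Related Works

**Smoothed online optimization.** Online balanced descent is due to Chen, Goel and Wierman [2]. Goel, Lin, Sun and Wierman [3] proved that its regularized version, R-OBD, attains the optimal ratio $C$. Our primal step is an R-OBD step with a linear price, as in [1], plus a small pull toward the initial action. Our main lower bound repeats the wait-then-jump instance of [3]. Recent papers sharpen competitive ratios under weaker growth conditions [4, 5], in models without a long-term cost.

**Online optimization with fairness and long-term constraints.** Frame-based benchmarks appear in Neely's universal scheduling [6]. Dual methods for long-term regularizers give $O(T^{-1/2})$ average regret on stochastic inputs [7, 8]. On adversarial inputs, Jenatton et al. [9] obtain $O((1+Q)/\sqrt T)$, where $Q$ is the largest prefix deviation of the optimum's loads. They obtain $O((1+Q)\log T/T)$ for smooth regularizers.

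For bandits with knapsacks, Braverman et al. [10] prove a nearly tight total regret of $\tilde O(T/\sqrt R+\sqrt{RT})$ against strategies paced over windows of length $R$. When rewards are seen before acting, the same authors [11] recently obtained the horizon-free total regret $O(Q\sqrt{\log|\mathcal F|})$. Their benchmark is a finite class $\mathcal F$ of experts that stay within $Q$ of a given spending schedule. This is the closest analogue of our bound for $\beta=0$, but our benchmark ranges over a continuum of sequences and its target load is unknown. The results of [6–11] do not cover switching costs.

We also borrow several tools:

- Our frame price is regularized dual averaging [12] on the Fenchel dual, a dual that is also used in [7, 9].
- That primal strong convexity permits a constant dual step is classical in offline optimization [13].
- The carry-over vectors in Lemma B.3 play the role of the summation-by-parts variables in [9, 10].
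- Choosing each new load orthogonal to the accumulated load follows Abernethy et al. [14].

## 3 Problem Formulation

We use the model of [1]. In round $t=1,\dots,T$, the agent sees a hitting cost $f_t$ and a matrix $A_t\in\mathcal A\subset\mathbb R^{M\times N}$. It then selects $x_t\in\mathcal X\subset\mathbb R^N$, which produces the *load* $A_tx_t$. All sequences start from a given $x_0\in\mathcal X$, and all norms are Euclidean unless marked otherwise. For a sequence $u=u_{1:T}$, define
$$S(u)=\frac\beta2\sum_{t=1}^T\|u_t-u_{t-1}\|^2,\qquad H(u)=\sum_{t=1}^Tf_t(u_t)+S(u),\qquad \bar y(u)=\frac1T\sum_{t=1}^TA_tu_t .$$
Given a fairness cost $g$, the total and average costs are
$$J(u)=H(u)+T\,g(\bar y(u)),\qquad \mathrm{cost}(u)=J(u)/T .$$

### 3.1 Assumptions

**Assumption 3.1.**

- The set $\mathcal X$ is closed and convex. Each $f_t$ is continuous, non-negative and $m$-strongly convex on $\mathcal X$, with $m>0$.
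- The set $\mathcal Z=\{Ax:A\in\mathcal A,\ x\in\mathcal X\}$ has diameter at most $Z$.
- The function $g$ is non-negative, convex and $L$-Lipschitz on $\operatorname{conv}\mathcal Z$.

These are the hypotheses of the main theorem of [1], whose proof also uses the convexity of $\mathcal X$ and applies the Lipschitz bound to averages of loads. Replacing $g(y)$ by $\inf_{z\in\operatorname{conv}\mathcal Z}\{g(z)+L\|y-z\|\}$ changes no cost. We therefore take $g$ to be convex and $L$-Lipschitz on all of $\mathbb R^M$.

Our bounds involve two geometric constants, which need no further assumption.

**Lemma 3.2.** *There are an orthogonal projection $\Pi$ and constants $a,D>0$, depending only on $(\mathcal X,\mathcal A)$, such that for all $A\in\mathcal A$ and $x,x'\in\mathcal X$,*
$$\|A(x-x')\|\le a\|\Pi(x-x')\|,\qquad \|\Pi(x-x')\|\le D .$$

*Proof.* The function $|v|_{\mathcal A}=\sup_{A\in\mathcal A}\|Av\|$ is at most $Z$ on $\mathcal X-\mathcal X$. It is therefore a finite seminorm on $\operatorname{span}(\mathcal X-\mathcal X)$. Let $\Pi$ project onto the orthogonal complement of its null space within this span. Then $|v|_{\mathcal A}=|\Pi v|_{\mathcal A}$ on the span. On the range of $\Pi$ the seminorm is a norm, so it is equivalent to the Euclidean norm. ∎

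If $\mathcal X$ and $\mathcal A$ are bounded, one may take $\Pi=I$, $a\ge\sup_A\|A\|_{\rm op}$ and $D\ge\operatorname{diam}\mathcal X$.

Throughout, $C=\frac12(1+\sqrt{1+4\beta/m})$ and $\rho=1-1/C$. These constants satisfy
$$\beta=mC(C-1),\qquad mC+\beta=mC^2,\qquad \beta(1-\rho)^2=m\rho. \tag{1}$$

## 4 The Hardness of Attaining the Optimal Ratio

**Definition 4.1 ([1]).** Let $R$ divide $T$. A sequence $u\in\mathcal X^T$ is *$(R,\delta)$-feasible* if
$$\sum_{k=1}^{T/R}\Big\|\sum_{t=(k-1)R+1}^{kR}\big(A_tu_t-\bar y(u)\big)\Big\|\le\delta .$$
The benchmark OPT is the cheapest such sequence.

Both lower bounds hold for one small problem, with a scalar action and two affected parties:
$$\mathcal X=[0,1],\qquad x_0=0,\qquad \mathcal A=\{A\in\mathbb R^{2\times1}:\|A\|\le1\},\qquad g(y)=\|y\| . \tag{2}$$
The algorithm may be randomized and may know all parameters. We read $1/0$ as $\infty$.

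**Theorem 4.2.** *Fix $m,\beta>0$. There is a constant $c>0$ with the following property. Let $R\ge2$ divide $T$, let $\delta\in[0,T]$, and let $\varepsilon\in[0,1]$. For every online algorithm there are an instance of (2) and an $(R,\delta)$-feasible $u$ such that*
$$\mathbb E\,\mathrm{cost}(x)\ge(C+\varepsilon)\,\mathrm{cost}(u)+c\,\frac{R+\delta+\min\{1/\varepsilon,T^{1/3}\}}T .$$
*For $\beta=0$, the same holds with the minimum deleted.*

The term $R+\delta$ comes from a two-scenario construction like the one in [1]. The last term reflects a conflict between smoothness and fairness. To keep its ratio near $C$, an algorithm must stay near the minimizer of the hitting cost until that minimizer jumps, whereas the benchmark moves in advance. Each jump thus leaves a load discrepancy, and $k$ suitably oriented discrepancies add up to order $\sqrt k$. Leaning a distance $\alpha$ toward the next jump saves order $\alpha$ per jump but costs order $\alpha^2$ per round. These effects balance at $\alpha=T^{-1/3}$ and $k=T^{2/3}$.

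The same construction shows that no smaller ratio admits a vanishing gap, even on this bounded domain.

**Theorem 4.3.** *Fix $m,\beta>0$ and $1\le C'<C$. There is a constant $c'>0$ such that the following holds for all large $T$ and all $R\ge2$ dividing $T$. For every online algorithm there are an instance of (2) and an $(R,0)$-feasible $u$ with $\mathbb E\,\mathrm{cost}(x)\ge C'\,\mathrm{cost}(u)+c'$.*

Both theorems are proved in Appendix A.

## 5 ShadowOBD: Online Balanced Descent with a Shadow Sequence

### 5.1 Algorithm Design

ShadowOBD takes an integer frame length $F$, a scale $B\ge F$ and a weight $\lambda\ge0$. It divides the episode into frames of length $F$, of which the last may be shorter. Set
$$\theta=\frac{mC}{5a^2},\qquad \eta=\frac{\theta}{8B},\qquad \lambda_B=\frac{2mC^3}{5B}. \tag{3}$$

#### 5.1.1 Pricing the fairness cost across frames

Let $g^*$ be the convex conjugate of $g$. Its domain lies in the ball of radius $L$. Define
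$$\Phi_\tau(Y)=\max_{\|p\|\le L}\Big\{\langle p,Y\rangle-\tau g^*(p)-\frac{\|p\|^2}{2\eta}\Big\}, \tag{4}$$
where the $g^*$ term is omitted for $\tau=0$. This is a smoothed version of $\tau g(Y/\tau)$.

Write $Y_\tau=\sum_{t\le\tau}A_tx_t$. A frame that starts after round $\tau$ uses the base price $\nabla\Phi_\tau(Y_\tau)$, which is the maximizer in (4).

#### 5.1.2 Correcting the price within a frame

At frame boundaries, Definition 4.1 controls the benchmark's cumulative load. Inside a frame it does not, so we need a proxy for the benchmark. Define the *shadow sequence* by
$$s_{T+1}=x_T,\qquad s_t=(1-\rho)x_t+\rho s_{t+1}\quad(1\le t\le T). \tag{5}$$
Then $s_t\in\mathcal X$, and
$$x_t-s_t=\rho(x_t-s_{t+1})=(C-1)(s_t-s_{t+1}). \tag{6}$$

Lemma B.1 shows that a benchmark far from the shadow leaves a large surplus in the competitive inequality. The algorithm therefore tracks $\sum A_t(x_t-s_t)$ over the current frame. The shadow depends on future actions, so the algorithm keeps an estimate $q$ of this sum, computed as if it would never move again. It adds $q$ to the price with a slowly decreasing gain.

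#### 5.1.3 Paying for the estimation error

The remaining error is proportional to $\sum_t\|\Pi(x_t-s_t)\|^2$. If the ratio may exceed $C$, we charge this error to the benchmark's switching cost. At ratio exactly $C$, we cancel it by a weak pull toward $x_0$, with weight $\lambda=\lambda_B$.

> **Algorithm 1: ShadowOBD$(F,B,\lambda)$**
>
> For each frame $\{\tau+1,\dots,\tau+n\}$, set $p=\nabla\Phi_\tau(Y_\tau)$, $q=0\in\mathbb R^M$ and $P=0\in\mathbb R^{M\times N}$. Then, for $j=1,\dots,n$ and $t=\tau+j$:
>
> 1. Observe $f_t$ and $A_t$, and set $\kappa_t=p+\dfrac{\theta}{B+j}\,q$.
> 2. Play
> $$x_t=\arg\min_{x\in\mathcal X}\Big\{Cf_t(x)+\frac\beta2\|x-x_{t-1}\|^2+\langle\kappa_t,A_tx\rangle+\frac\lambda2\|\Pi(x-x_0)\|^2\Big\}.$$
> 3. Update $q\leftarrow q-\rho P(x_t-x_{t-1})$, and then $P\leftarrow\rho P+A_t$.

The algorithm solves one strongly convex problem per round and one more per frame. It stores $O(MN)$ numbers of state and never uses $\delta$.

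### 5.2 Performance Analysis

Assumption 3.1 is in force throughout. Our main result concerns the optimal ratio.

**Theorem 5.1.** *Run ShadowOBD with $F=R$, $B=\max\{R,T^{1/3}\}$ and $\lambda=\lambda_B$. For every $\delta\ge0$ and every $(R,\delta)$-feasible $u$,*
$$\mathrm{cost}(x)\le C\cdot\mathrm{cost}(u)+\frac{20a^2L^2}{mC}\max\Big\{\frac RT,\frac1{T^{2/3}}\Big\}+\frac{mC^5D^2}{T^{2/3}}+\frac{L\delta}T .$$

The ratio and the coefficient of $\delta$ equal the best ones in [1]. A small concession in the ratio removes the $T^{-2/3}$ term.

**Theorem 5.2.** *Let $\varepsilon\in(0,1]$. Run ShadowOBD with $F=R$, $B=\max\{R,4C^2(C-1)/\varepsilon\}$ and $\lambda=0$. For every $\delta\ge0$ and every $(R,\delta)$-feasible $u$,*
$$\mathrm{cost}(x)\le(C+\varepsilon)\,\mathrm{cost}(u)+\frac{20a^2L^2}{mC}\cdot\frac BT+\frac{L\delta}T .$$
*If $\beta=0$, then $B=R$ and the factor $C+\varepsilon$ can be replaced by $1$.*

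This version does not need to know $T$. Without switching costs, its total regret is $O(R+\delta)$ for every episode length, even when $g$ is non-smooth.

Use Theorem 5.1 when $\varepsilon\le T^{-1/3}$ and Theorem 5.2 otherwise. Together with Theorem 4.2, this identifies the worst-case gap at ratio $C+\varepsilon$ as
$$\Theta\Big(\frac{R+\delta+\min\{1/\varepsilon,T^{1/3}\}}T\Big)\qquad(\beta>0,\ R\ge2,\ 0\le\delta\le T,\ 0\le\varepsilon\le1).$$
The implied constants do not depend on $T$, $R$, $\delta$ or $\varepsilon$. The case $R=1$ is simpler and admits the gap $L\delta/T$ (Appendix B.4).

FairOBD can be run without knowing $R$, and so can ShadowOBD.

**Theorem 5.3.** *Run ShadowOBD with $F=B=\lceil T^{1/3}\rceil$ and $\lambda=\lambda_B$. Simultaneously for all $R$ dividing $T$, all $\delta\ge0$ and all $(R,\delta)$-feasible $u$,*
$$\mathrm{cost}(x)\le C\cdot\mathrm{cost}(u)+\Big(\frac{40a^2L^2}{mC}+mC^5D^2+\frac{mCZ^2R^2}{80a^2}\Big)\frac1{T^{2/3}}+\frac{L\delta}T .$$

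Thus one algorithm attains the optimal rate in $T$ for every fixed $R\ge2$ when $\beta>0$. The proofs are in Appendix B.

## 6 Conclusion

We have determined how quickly an online algorithm can approach its asymptotic competitive ratio under switching costs and a long-term fairness cost. For fixed $R\ge2$ and $\delta$, the gap is $\Theta(T^{-1})$ just above the ratio $C$ and $\Theta(T^{-2/3})$ at $C$. Below $C$ it does not vanish. ShadowOBD attains these rates and the whole transition between them.

## 7 Limitation and Impact Statements

We do not claim that our bounds are tight in $m$, $\beta$ or the geometry. Our constants involve $a$ and $D$, whereas those of [1] depend on the geometry only through $Z$. The earlier bound may therefore be smaller for short episodes or badly conditioned problems. The best dependence on an unknown $R$ remains open. The work is theoretical and includes no experiments. Whether a given $g$ expresses an appropriate notion of fairness depends on the application.

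# Appendix

## A Proof of the Lower Bounds

We use two kinds of rounds, for $z\in[0,1]$:

- A round is *centered at $z$* if $f_t(x)=\frac m2(x-z)^2$.
- A round is *pinned at $z$* if $f_t(x)=\frac m2(x-z)^2+(2\beta+1)|x-z|$.

We may assume that the algorithm is deterministic. Indeed, the expected actions of a randomized algorithm form a deterministic online algorithm. By convexity of $J$, its cost on each fixed instance is at most the expected cost of the original.

We may also assume that the algorithm plays $z$ in every round pinned at $z$. On $[0,1]$, each of the two switching terms containing $x_t$ is $\beta$-Lipschitz in $x_t$, and $Tg(\bar y(x))=\|Y_T\|$ is $1$-Lipschitz in $x_t$. Hence simulating the algorithm and overriding its output in pinned rounds cannot increase $J$.

Against a deterministic algorithm, an adaptive construction determines a fixed instance. So we may build the instances adaptively.

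**Lemma A.1.** *Let $\beta\ge0$, $R\ge2$, $\delta\in[0,T]$ and $b=\min\{\frac12,\frac1{(C+1)(m+4\beta)}\}$. There are an instance and an $(R,\delta)$-feasible $u$ with*
$$J(x)-(C+1)J(u)\ge b(R+\delta)/16 .$$

*Proof.* Let $n=\lfloor\max\{R,\delta\}/2\rfloor$. Then $n\ge1$ and $(R+\delta)/8\le n\le T/2$.

Center the first $n$ rounds at $b$, with $A_t=(1,0)^\top$. Choose $z\in\{0,2b\}$ such that $|\sum_{t\le n}x_t-nz|\ge nb$. Pin all later rounds at $z$, with $A_t=(-1,0)^\top$ for $n<t\le2n$ and $A_t=0$ afterwards. Then $J(x)\ge\|Y_T\|\ge nb$.

The sequence $u_t\equiv z$ has $\bar y(u)=0$, and
$$J(u)\le\frac{nmb^2}2+2\beta b^2\le\frac{nb}{2(C+1)} .$$
If $R\ge\delta$, all its nonzero loads lie in the first frame and cancel. If $R<\delta$, the norms of its loads sum to at most $2n\le\delta$. In both cases $u$ is feasible, and $J(x)-(C+1)J(u)\ge nb/2$. ∎

**Lemma A.2.** *Let $\beta>0$, $R\ge2$, $\alpha\in(0,\rho/2]$, $n=\lceil C\ln(1/\alpha)\rceil$ and $k^*\in\{1,2,\dots\}\cup\{\infty\}$. There are an instance, an $(R,0)$-feasible $u$, and integers $0\le k\le k^*$ and $w\ge0$ such that*
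$$J(x)\ge\frac{k\beta}2(1-\alpha)^2+\frac{wm\alpha^2}2+\frac\rho3\sqrt k,\qquad J(u)\le\frac{k\beta}2\Big(\frac1C+\alpha\Big). \tag{7}$$
*Moreover, if $k<k^*$, then $(k+1)(n+1)+w\ge T/3$.*

*Proof.* **The instance.** Split each frame of length $R$ into consecutive pairs of rounds, leaving its last round unpaired if $R$ is odd. There are at least $T/3$ pairs.

The adversary keeps a center $v\in\{0,1\}$, initially $0$. A *rest round* is centered at $v$ and has $A_t=0$. All unpaired rounds are rest rounds. At the start, and after each change of center, the adversary issues $n$ pairs of rest rounds. It then issues *tests* until the center changes. A test on the pair $(t,t+1)$ runs as follows.

- Round $t$ is centered at $v$. If $v=0$, then $A_t$ is a unit vector orthogonal to $Y_{t-1}$. If $v=1$, then $A_t=0$. In both cases, $A_{t+1}=-\rho A_t$.
- If $|x_t-v|\le\alpha$, a *jump* occurs at time $t+1$. The center becomes $1-v$, and round $t+1$ is pinned at the new center.
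- Otherwise the test *fails*, and round $t+1$ is centered at $v$.

After $k^*$ jumps, only rest rounds are issued. Let $k$ count the jumps and $w$ the failed tests. If $k<k^*$, there are at most $(k+1)n+k+w$ pairs in total, which gives the last claim.

**The algorithm's cost.** Each jump costs at least $\frac\beta2(1-\alpha)^2$ in switching. Each failed test has hitting cost at least $m\alpha^2/2$.

The cumulative load changes only in tests with $v=0$. By orthogonality, each such test increases $\|Y\|^2$ by $(x_t-\rho x_{t+1})^2$. At a jump from $0$ to $1$, this increase is at least $(\rho-\alpha)^2\ge\rho^2/4$. There are at least $k/2$ such jumps, so $\|Y_T\|\ge\rho\sqrt{k/8}\ge\frac\rho3\sqrt k$.

**The benchmark.** Consider a jump from $v$ to $v'$ at time $\tau$. Let $\tau'$ be the previous jump time, or $0$ if there is none. Set
$$u_t=v+\rho^{\tau-t}(v'-v)\qquad(\tau'<t\le\tau).$$
After the last jump, or throughout if $k=0$, let $u_t$ equal the center.

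Every test with $v=0$ has $u_t=\rho u_{t+1}$. Hence each pair has total load zero under $u$. It follows that $u$ is $(R,0)$-feasible and has no fairness cost.

Since $\tau-\tau'-1\ge n$ and $\rho^n\le e^{-n/C}\le\alpha$, the move in round $\tau'+1$ costs at most $\beta\alpha/2$. By (1), the remaining cost on $(\tau',\tau]$ is at most
$$\sum_{j\ge1}\frac m2\rho^{2j}+\sum_{j\ge0}\frac\beta2(1-\rho)^2\rho^{2j}=\frac{\beta(1-\rho)^2(\rho+1)}{2(1-\rho^2)}=\frac\beta{2C}.$$
Summing over the jumps proves (7). ∎

### A.1 Proof of Theorem 4.2

Lemma A.1 gives the term $R+\delta$ and settles the case $\beta=0$. The adversary may use whichever construction gives the larger bound, so it remains to obtain the last term.

Put $\alpha=\frac\rho2\max\{\varepsilon,T^{-1/3}\}$. Then
$$\min\{1/\varepsilon,T^{1/3}\}=\frac\rho{2\alpha},\qquad \varepsilon\le\frac{2\alpha}\rho,\qquad T\ge\frac{\rho^3}{8\alpha^3}.$$
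With $c_1=\frac\beta2(2/\rho+C+3)$, we have
$$\frac\beta2\Big[(C+\varepsilon)\Big(\frac1C+\alpha\Big)-(1-\alpha)^2\Big]\le c_1\alpha .$$

Let $k^*=\lfloor(\rho/(6c_1\alpha))^2\rfloor$, and let $n$ be as in Lemma A.2. As $\alpha\to0$, we have $k^*\to\infty$ and $k^*(n+1)=O(\alpha^{-2}\ln(1/\alpha))$. So there is $\alpha_0=\alpha_0(m,\beta)>0$ such that $\alpha\le\alpha_0$ implies
$$k^*\ge1,\qquad k^*(n+1)\le\frac{\rho^3}{48\alpha^3}\le\frac T6 .$$

If $\alpha>\alpha_0$, then $\rho/(2\alpha)$ is bounded by a constant and Lemma A.1 suffices. Otherwise, apply Lemma A.2. For $k\le k^*$ we have $c_1\alpha k\le\frac\rho6\sqrt k$, so (7) gives
$$J(x)-(C+\varepsilon)J(u)\ge\frac\rho6\sqrt k+\frac{wm\alpha^2}2 .$$

If $k=k^*$, the right side is at least $\rho^2/(72c_1\alpha)$. If $k<k^*$, then $w\ge T/6$, and the right side is at least $m\alpha^2T/12\ge m\rho^3/(96\alpha)$. Both bounds are constant multiples of $\rho/(2\alpha)$. Dividing by $T$ completes the proof. ∎

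### A.2 Proof of Theorem 4.3

Fix $\alpha\in(0,\rho/2]$ so small that $(1-\alpha)^2>C'(1/C+\alpha)$. Apply Lemma A.2 with $k^*=\infty$. By (7), $J(x)-C'J(u)$ is at least a positive constant times $k+w$. The last claim of the lemma gives $k+w\ge T/(3(n+1))-1$, and $n$ does not depend on $T$. ∎

## B Proof of the Competitive Guarantees for ShadowOBD

Fix any $u\in\mathcal X^T$ and write $\bar y=\bar y(u)$. Define
$$e_t=u_t-x_t,\qquad h_t=u_t-s_t,\qquad \Delta_t=u_t-u_{t-1},\qquad \xi_t=e_t-(C-1)\Delta_{t+1}\quad(0\le t<T),$$
$$\Xi=C\|e_T\|^2+\sum_{t=1}^{T-1}\|\xi_t\|^2,\qquad \Gamma=\sum_{t=1}^T\|\Pi(x_t-s_t)\|^2 .$$

The first lemma keeps the exact remainder $\Xi$ in the potential argument of [3, 1] and relates it to the shadow.

**Lemma B.1 (shadow inequality).** *Let $\pi_1,\dots,\pi_T\in\mathbb R^N$ be arbitrary. Suppose that each $x_t$ minimizes $Cf_t(x)+\frac\beta2\|x-x_{t-1}\|^2+\langle\pi_t,x\rangle$ over $\mathcal X$. Then*
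$$H(x)+\sum_{t=1}^T\langle\pi_t,x_t-u_t\rangle+\frac{mC}2\,\Xi\le C\,H(u), \tag{8}$$
$$\sum_{t=1}^T\|h_t\|^2\le\Xi, \tag{9}$$
$$\Gamma\le8\rho^2\,\Xi+\frac{4\rho}mS(u). \tag{10}$$

*Proof.* By (1), the objective is $mC^2$-strongly convex. Comparing its minimizer with $u_t$ gives
$$Cf_t(x_t)+\frac\beta2\|x_t-x_{t-1}\|^2+\langle\pi_t,x_t-u_t\rangle+\frac{mC^2}2\|e_t\|^2\le Cf_t(u_t)+\frac\beta2\|\Delta_t+e_{t-1}\|^2 .$$
Expanding the squares with $\beta=mC(C-1)$ verifies the identity
$$\beta\|\Delta_t+e_{t-1}\|^2=C\beta\|\Delta_t\|^2+mC^2\|e_{t-1}\|^2-mC\|\xi_{t-1}\|^2 .$$
Substitute it and sum over $t$. Since $e_0=0$, the terms in $\|e_t\|^2$ telescope to $\frac{mC^2}2\|e_T\|^2$. Dropping the term in $\xi_0$ and using $Cf_t(x_t)\ge f_t(x_t)$ gives (8).

For $1\le t<T$, the definition of $\xi_t$ rearranges to $u_t=(1-\rho)(x_t+\xi_t)+\rho u_{t+1}$. Subtracting (5) gives
$$h_t=(1-\rho)\xi_t+\rho h_{t+1},\qquad h_T=e_T .$$
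By convexity of the squared norm,
$$\sum_{t\le T}\|h_t\|^2\le\|e_T\|^2+(1-\rho)\sum_{t=1}^{T-1}\|\xi_t\|^2+\rho\sum_{t\le T}\|h_t\|^2 .$$
Since $1-\rho=1/C$, this is (9).

Finally, $x_T=s_T$, and for $t<T$,
$$x_t-s_t=h_t-e_t=\rho(h_{t+1}-\xi_t)-(C-1)\Delta_{t+1}.$$
Hence $\|x_t-s_t\|^2\le4\rho^2(\|h_{t+1}\|^2+\|\xi_t\|^2)+2(C-1)^2\|\Delta_{t+1}\|^2$. Summing, and using (9) and $(C-1)^2=\rho\beta/m$, gives (10). ∎

Let the algorithm's frames be $I_k=\{\tau_{k-1}+1,\dots,\tau_k\}$ for $k=1,\dots,K$. Write
$$p_k=\nabla\Phi_{\tau_{k-1}}(Y_{\tau_{k-1}}),\qquad W_k=\sum_{t\in I_k}A_t(x_t-u_t),\qquad E_k=\sum_{t\in I_k}(A_tu_t-\bar y).$$

**Lemma B.2 (correction within a frame).** *For every $k$,*
$$\sum_{t\in I_k}\langle\kappa_t,A_t(x_t-u_t)\rangle\ge\langle p_k,W_k\rangle+\eta\|W_k\|^2-\frac{mC}4\sum_{t\in I_k}\|h_t\|^2-\lambda_B\sum_{t\in I_k}\|\Pi(x_t-s_t)\|^2 .$$

*Proof.* Index the rounds of the frame by $j=1,\dots,n$, where $n\le B$. Let $q_j,P_j$ be the values after round $j$, with $q_0=0$ and $P_0=0$. Put
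$$\gamma_j=\frac\theta{B+j},\quad b_j=A_j(x_j-s_j),\quad c_j=-A_jh_j,\quad V_j=\sum_{i\le j}b_i,\quad \omega_j=a\|\Pi(x_j-s_j)\| .$$
Lemma 3.2 gives $\|b_j\|\le\omega_j$ and $\|c_j\|\le a\|h_j\|$. The left side of the claim equals $\langle p_k,W_k\rangle+G$, where
$$G=\sum_j\gamma_j\langle q_{j-1},b_j+c_j\rangle .$$

*Step 1: $q_j$ approximates $V_j$.* We claim that
$$q_j=V_j+P_j(s_j-x_j)\qquad(j\ge1).$$
Since $P_j=\rho P_{j-1}+A_j$, the right side equals $V_{j-1}+\rho P_{j-1}(s_j-x_j)$. For $j=1$ this is $0=q_1$. For $j>1$, induction and (6) give $q_{j-1}=V_{j-1}+\rho P_{j-1}(s_j-x_{j-1})$. Subtracting $\rho P_{j-1}(x_j-x_{j-1})$ proves the claim.

Now $P_j=\sum_{i\le j}\rho^{j-i}A_i$ and $\sum_{i\ge0}\rho^i=C$. By Lemma 3.2, $\|q_j-V_j\|\le C\omega_j$. Using also $q_0=V_0$, $\gamma_j\le\theta/B$ and $B\ge1$, we get
$$\begin{aligned}\sum_j\gamma_j\langle q_{j-1}-V_{j-1},b_j+c_j\rangle&\ge-\frac\theta B\sum_{j\ge2}C\omega_{j-1}(\omega_j+\|c_j\|)\\&\ge-\frac\theta B\Big(C+\frac{C^2}2\Big)\sum_j\omega_j^2-\frac\theta2\sum_j\|c_j\|^2 .\end{aligned} \tag{11}$$

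*Step 2: the main term telescopes.* We have
$$\gamma_j\langle V_{j-1},b_j\rangle=\frac{\gamma_j}2\big(\|V_j\|^2-\|V_{j-1}\|^2-\|b_j\|^2\big),$$
$$\gamma_j\langle V_{j-1},c_j\rangle\ge-\frac{\gamma_j^2}{2\theta}\|V_{j-1}\|^2-\frac\theta2\|c_j\|^2 .$$
The gains satisfy $\gamma_j+\gamma_j^2/\theta=\theta(B+j+1)/(B+j)^2\le\gamma_{j-1}$ and $\gamma_n\ge\theta/(2B)$. Summing over $j$ therefore gives
$$\sum_j\gamma_j\langle V_{j-1},b_j+c_j\rangle\ge\frac\theta{4B}\|V_n\|^2-\frac\theta{2B}\sum_j\omega_j^2-\frac\theta2\sum_j\|c_j\|^2 . \tag{12}$$

*Step 3: combining the estimates.* From $W_k=V_n+\sum_jc_j$ we obtain $\|V_n\|^2\ge\frac12\|W_k\|^2-B\sum_j\|c_j\|^2$. Add (11) and (12), and use $\frac12+C+\frac{C^2}2\le2C^2$. This yields
$$G\ge\frac\theta{8B}\|W_k\|^2-\frac{5\theta}4\sum_j\|c_j\|^2-\frac{2\theta C^2}B\sum_j\omega_j^2 .$$
By (3), $\theta/(8B)=\eta$, $5\theta a^2/4=mC/4$ and $2\theta C^2a^2/B=\lambda_B$. ∎

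The next lemma allows part of the benchmark's load to be carried over from one frame to the next.

**Lemma B.3 (price across frames).** *For vectors $r_0,\dots,r_K\in\mathbb R^M$ with $r_0=r_K=0$, let*
$$\Lambda=\sum_{k=1}^K\Big(L\|E_k+r_{k-1}-r_k\|+\frac\eta2\|r_{k-1}\|^2\Big).$$
*Then*
$$Tg(\bar y(x))\le Tg(\bar y)+\frac{L^2}{2\eta}+\Lambda+\sum_{k=1}^K\big(\langle p_k,W_k\rangle+\eta\|W_k\|^2\big).$$

*Proof.* Each $\Phi_\tau$ is the conjugate of a closed, proper, $(1/\eta)$-strongly convex function whose domain lies in the ball of radius $L$. Hence $\Phi_\tau$ is $L$-Lipschitz and has an $\eta$-Lipschitz gradient. Fenchel's inequality $\langle p,\bar y\rangle-g^*(p)\le g(\bar y)$ gives, for $n\ge1$,
$$\Phi_{\tau+n}(Y+n\bar y)\le\Phi_\tau(Y)+n\,g(\bar y).$$

Let $U_k=Y_{\tau_k}-r_k$ and $n_k=|I_k|$. Then
$$U_k=U_{k-1}+W_k+n_k\bar y+(E_k+r_{k-1}-r_k),$$
and therefore
$$\Phi_{\tau_k}(U_k)\le\Phi_{\tau_{k-1}}(U_{k-1}+W_k)+n_kg(\bar y)+L\|E_k+r_{k-1}-r_k\| .$$
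Since $\|\nabla\Phi_{\tau_{k-1}}(U_{k-1})-p_k\|\le\eta\|r_{k-1}\|$, smoothness gives
$$\begin{aligned}\Phi_{\tau_{k-1}}(U_{k-1}+W_k)-\Phi_{\tau_{k-1}}(U_{k-1})&\le\langle p_k,W_k\rangle+\eta\|r_{k-1}\|\|W_k\|+\frac\eta2\|W_k\|^2\\&\le\langle p_k,W_k\rangle+\eta\|W_k\|^2+\frac\eta2\|r_{k-1}\|^2 .\end{aligned}$$

Sum over $k$, noting that $\Phi_0(U_0)=0$ and $U_K=Y_T$. Taking $p\in\partial g(Y_T/T)$ in (4) shows that $\Phi_T(Y_T)\ge Tg(\bar y(x))-L^2/(2\eta)$, which finishes the proof. ∎

**Lemma B.4 (pull toward $x_0$).** *Let $\tilde x_t=\Pi(x_t-x_0)$. For every $\lambda\ge0$,*
$$\lambda\sum_{t=1}^T\langle\tilde x_t,x_t-u_t\rangle\ge\lambda\Gamma-\frac{mC}4\Xi-\frac{\lambda(C-1)D^2}2-\frac{\lambda^2D^2T}{mC}.$$

*Proof.* Let $\tilde s_t=\Pi(s_t-x_0)$. Both $\tilde x_t$ and $\tilde s_t$ have norm at most $D$. By (6),
$$\begin{aligned}\langle\tilde x_t,x_t-s_t\rangle&=\|\tilde x_t-\tilde s_t\|^2+(C-1)\langle\tilde s_t,\tilde s_t-\tilde s_{t+1}\rangle\\&\ge\|\tilde x_t-\tilde s_t\|^2+\frac{C-1}2\big(\|\tilde s_t\|^2-\|\tilde s_{t+1}\|^2\big).\end{aligned}$$
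The sum over $t$ is at least $\Gamma-(C-1)D^2/2$.

Next, $x_t-u_t=(x_t-s_t)-h_t$, and
$$\lambda\langle\tilde x_t,h_t\rangle\le\frac{mC}4\|h_t\|^2+\frac{\lambda^2D^2}{mC}.$$
Summing and applying (9) completes the proof. ∎

**Combining the lemmas.** By first-order optimality, the action $x_t$ of Algorithm 1 remains a minimizer when the term $\frac\lambda2\|\Pi(x-x_0)\|^2$ is replaced by its linearization at $x_t$. So Lemma B.1 applies with $\pi_t=A_t^\top\kappa_t+\lambda\tilde x_t$.

Insert Lemma B.2 into (8), use (9), and add Lemma B.3. The terms $\langle p_k,W_k\rangle+\eta\|W_k\|^2$ cancel. Also, $CH(u)+Tg(\bar y)\le CJ(u)$ and $L^2/(2\eta)=20a^2L^2B/(mC)$. We obtain
$$J(x)\le CJ(u)+\Lambda+\frac{20a^2L^2B}{mC}+\lambda_B\Gamma-\frac{mC}4\Xi-\lambda\sum_{t=1}^T\langle\tilde x_t,x_t-u_t\rangle . \tag{13}$$

When $\lambda=\lambda_B$, Lemma B.4 cancels both $\Gamma$ and $\Xi$. Its two remaining terms satisfy
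$$\frac{\lambda_B(C-1)D^2}2\le\frac{mC^5D^2}5,\qquad \frac{\lambda_B^2D^2T}{mC}=\frac{4mC^5D^2T}{25B^2}.$$
Thus, for $\lambda=\lambda_B$ and $B\ge T^{1/3}$,
$$J(x)\le CJ(u)+\Lambda+\frac{20a^2L^2B}{mC}+mC^5D^2T^{1/3}. \tag{14}$$

### B.1 Proof of Theorem 5.1

The algorithm's frames are those of Definition 4.1. Taking all $r_k=0$ gives $\Lambda=L\sum_k\|E_k\|\le L\delta$. Substitute this into (14) and divide by $T$. ∎

### B.2 Proof of Theorem 5.2

Again $\Lambda\le L\delta$. By (10) and $C\rho=C-1$,
$$\lambda_B\Gamma\le\frac{16mC(C-1)^2}{5B}\,\Xi+\frac{8C^2(C-1)}{5B}\,S(u).$$
Since $C^2\ge4(C-1)$ and $\varepsilon\le1$, we have $B\ge4C^2(C-1)/\varepsilon\ge16(C-1)^2$. Hence
$$\lambda_B\Gamma\le\frac{mC}4\Xi+\varepsilon S(u).$$
Now apply (13) with $\lambda=0$, and use $S(u)\le J(u)$.

If $\beta=0$, then $C=1$ and $s_t=x_t$. So $\Gamma=0$, and the term $\varepsilon S(u)$ is not needed. ∎

### B.3 Proof of Theorem 5.3

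Let $\sigma_t=\sum_{i\le t}(A_iu_i-\bar y)$. Let $\tau_k'=R\lfloor\tau_k/R\rfloor$ be the last boundary of a benchmark frame at or before $\tau_k$. Choose
$$r_k=\sigma_{\tau_k}-\sigma_{\tau_k'} .$$
Then $r_0=0$, and $r_K=0$ because $R$ divides $T$. Also $\|r_k\|\le RZ$, because $\bar y\in\operatorname{conv}\mathcal Z$.

We have $E_k+r_{k-1}-r_k=\sigma_{\tau_k'}-\sigma_{\tau_{k-1}'}$. This is a sum of deviations of whole benchmark frames, and each benchmark frame occurs for exactly one $k$. At most $K-1\le T/B$ of the $r_k$ are nonzero. Therefore
$$\Lambda\le L\delta+\frac\eta2\cdot\frac TB\,R^2Z^2\le L\delta+\frac{mCZ^2R^2}{80a^2}\,T^{1/3}.$$
Substitute this into (14), use $B\le2T^{1/3}$, and divide by $T$. ∎

### B.4 The case $R=1$

Let $x_t$ minimize $Cf_t(x)+\frac\beta2\|x-x_{t-1}\|^2+g(A_tx)$ over $\mathcal X$. By the subdifferential sum rule, Lemma B.1 applies with $\pi_t=A_t^\top\kappa_t$ for some $\kappa_t\in\partial g(A_tx_t)$. The subgradient inequality and (8) give
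$$H(x)+\sum_tg(A_tx_t)\le CH(u)+\sum_tg(A_tu_t).$$
By Jensen's inequality, the left side is at least $J(x)$. If $u$ is $(1,\delta)$-feasible, the Lipschitz property bounds the right side by $CJ(u)+L\delta$. Hence $\mathrm{cost}(x)\le C\cdot\mathrm{cost}(u)+L\delta/T$, and the hypothesis $R\ge2$ in Theorem 4.2 is necessary. ∎
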